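# SCHAUDER THEORY FOR OPTIMAL TRANSPORTATION ON CONVEX POLYTOPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Methods that linearize the Monge-Ampère equation need the optimal transportation map to be differentiable up to the boundary. On a cube this follows from mirror reflection, which is unavailable on most polytopes. In this work, we determine in every dimension all pairs of convex polytopes between which the optimal map for the quadratic cost is $C^1$ up to the boundary for all smooth positive densities. The answer is a sign and symmetry condition on the inner products of the facet normals. For a polytope and itself, it says that no dihedral angle is obtuse. Under this condition, we prove a global $C^{2,\beta}$ estimate of the Brenier potential for positive $C^\alpha$ densities, for all $\beta\le\alpha$ below a threshold $\beta_*\in(0,1]$ determined by the corners. For a non-obtuse polytope and itself, we show that the threshold is sharp when $\beta_*<1$, and that $\beta_*=1$ exactly when no dihedral angle lies strictly between $\pi/3$ and $\pi/2$. The main new step is a Liouville theorem for homogeneous transportation maps of non-obtuse cones.

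## 1 INTRODUCTION

Optimal transportation (OT) maps between volumes are used for sampling, mesh deformation and medical imaging. By the theorem of Brenier (1991), the map is the gradient of a convex potential that solves a Monge-Ampère equation. The continuity method and Newton's method replace this equation by a sequence of linear elliptic equations. Their coefficients are the cofactors of the Hessian of the potential, so these methods depend on control of the Hessian up to the boundary.

Such control is known on convex domains with $C^{1,\alpha}$ boundary (Caffarelli, 1996; Chen et al., 2021; Collins & Tong, 2025). Computational domains, however, have edges and vertices. The FFT-OT method (Anonymous) deals with them on a cube in two steps. It uses obliqueness to turn the nonlinear boundary condition into a Neumann condition, and then removes the boundary by mirror reflection. The second step requires every dihedral angle to be a submultiple of $\pi$, which already fails for the regular tetrahedron. This raises the question of which polytopes support the analysis at all.

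We answer this question, and show that the first step is the essential one. Our results are as follows:

(i) The OT map between two convex polytopes is $C^1$ up to the boundary for all smooth positive densities if and only if the pair is *non-obtuse* in the sense of Definition 1.

(ii) For such pairs and positive Hölder densities, the potential satisfies a global $C^{2,\beta}$ estimate.

(iii) For a non-obtuse polytope and itself, the admissible range of $\beta\in(0,1)$ is determined up to its endpoint.

(iv) For non-obtuse pairs, the Monge-Ampère operator is an analytic diffeomorphism between the natural Hölder classes, so the continuity method is well posed.

The results also have limitations. The faces must be flat, and the densities must be bounded away from zero. We do not decide the endpoint exponent, and we make no claim about any discrete iteration.

The closest works are Collins & Tong (2025) and Collins, Firester & Tong (2026), which study pointwise $C^{1,1}$ bounds at corners, and Edelen & Li (2026), which treats the Laplacian on non-obtuse polyhedra. To our knowledge, $C^{2,\beta}$ estimates for OT at corners were previously available only through reflection. Appendix A gives a fuller comparison and credits the ideas that we borrow.

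## 2 OPTIMAL TRANSPORTATION THEORY

**Optimal Transportation Map and the Monge-Ampère Equation** Let $d\ge2$, and let $P,P'\subset\mathbb R^d$ be compact convex polytopes with nonempty interiors. They carry positive continuous densities $f,g$ of equal mass. The OT map for the quadratic cost is $T=\nabla u$, where $u$ is convex and
$$\det D^2u=\rho:=\frac{f}{g\circ\nabla u},\qquad \nabla u(P)=P'. \tag{1}$$
Regularity on $P$ always means regularity up to the boundary. We write $q(x)=|x|^2/2$, and use two classical results.

- **(C1)** (Caffarelli, 1992.) The map $T$ is a Hölder homeomorphism from $P$ onto $P'$. Its exponent and norm depend only on $P$, $P'$ and the upper and lower bounds of $f,g$. By uniqueness, $T$ therefore depends continuously on $(f,g)$ in the uniform norm.
- **(C2)** (Caffarelli, 1990; see Figalli, 2017.) A strictly convex Alexandrov solution of $\det D^2u=\rho$ with $0<\rho\in C^\beta$ is $C^{2,\beta}$ in the interior, and is smooth if $\rho$ is constant. If a convex solution on $B_1$ has $\|u-q\|_\infty+\|\rho-1\|_{C^\beta}$ small enough, then $\|u\|_{C^{2,\beta}(B_{3/4})}\le C(d,\beta)$.

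**Linearized Monge-Ampère Operator** The derivative of $\mathrm{MA}[u]=\det D^2u$ is
$$\mathrm{DMA}_u[v]=\operatorname{tr}\big(\mathrm{Adj}(D^2u)\,D^2v\big).$$
The cofactor matrix $\mathrm{Adj}(D^2u)$ is divergence free.

**Obliqueness Boundary Condition** Write $P=\{\ell_i\ge0\}$, where the affine function $\ell_i$ vanishes on the facet $F_i$ and its gradient is the inner unit normal $n_i$. Put $I(x)=\{i:\ell_i(x)=0\}$. The same objects for $P'$ carry a prime. Set
$$G_{ij}=n_i\cdot n_j'.$$

**Definition 1.** The pair $(P,P')$ is *non-obtuse* if the polytopes have equally many facets, which can be numbered so that:

- **(N1)** $G_{ij}\le0$ for all $i\ne j$;
- **(N2)** for each vertex $a$ of $P$, there are $c_i>0$ with $c_iG_{ij}=c_jG_{ji}$ for all $i,j\in I(a)$.

A *non-obtuse cone* is a set $\mathcal C=\{x:\nu_i\cdot x\ge0,\ 1\le i\le k\}$, where $k\ge0$ and the $\nu_i$ are linearly independent unit vectors with $\nu_i\cdot\nu_j\le0$ for $i\ne j$. The *Neumann condition* on $\mathcal C$ is $\partial_{\nu_i}w=0$ on the $i$-th facet, for every $i$.

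**Lemma 2.** *Under (N1), $T(F_i)=F_i'$ for all $i$, so $u$ satisfies the linear boundary condition*
$$\ell_i'(\nabla u)=0\quad\text{on }F_i. \tag{2}$$
*Suppose (N2) also holds, and let $x_0\in P$. Translate $x_0$ and $T(x_0)$ to the origin. Then a change of variables $(x,y)\mapsto(M^{1/2}x,M^{-1/2}y)$, with $M$ symmetric positive definite, turns both tangent cones into one non-obtuse cone $\mathcal C_{x_0}$, and turns Eqn. (2) into the Neumann condition. The dihedral angles of this cone are given by*
$$\cos\theta_{ij}=\sqrt{G_{ij}G_{ji}/(G_{ii}G_{jj})},\qquad i\neq j\in I(x_0). \tag{3}$$
*Finally, $(P,P)$ is non-obtuse if and only if all dihedral angles of $P$ are at most $\pi/2$. In that case these angles are the $\theta_{ij}$.*

**Corner Exponent** A *Neumann harmonic* function on $\mathcal C$ is a weak $H^1_{loc}$ solution of the Laplace equation with the Neumann condition. The homogeneous ones are $|x|^\gamma Y$, where $Y$ is a Neumann eigenfunction of $\mathcal C\cap S^{d-1}$ with eigenvalue $\gamma(\gamma+d-2)$. Let $\gamma(\mathcal C)$ be the least such degree that exceeds $2$. For a non-obtuse pair, define
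$$\beta_*=\min\Big\{1,\ \min_{x\in P}\gamma(\mathcal C_x)-2\Big\}.$$
The spectra are discrete and there are finitely many cones, so $\beta_*>0$.

## 3 REGULARITY ON POLYTOPES

Here we state the results. All proofs are in Appendix B.

### 3.1 CLASSIFICATION AND THE GLOBAL ESTIMATE

**Theorem 3 (main).** *The following are equivalent:*

1. *$T\in C^1(P)$ for every positive $f\in C^\infty(P)$ of mass $|P'|$, with $g\equiv1$;*
2. *the pair $(P,P')$ is non-obtuse.*

*Suppose they hold. Let $0<\beta\le\alpha<1$ with $\beta<\beta_*$, and let $f,g$ be positive $C^\alpha$ densities of equal mass. Then $u\in C^{2,\beta}(P)$, and*
$$\|\nabla u\|_{C^{1,\beta}(P)}\le\Lambda,\qquad D^2u\ge\Lambda^{-1}\mathrm{Id}.$$
*The constant $\Lambda$ depends only on $P,P',\alpha,\beta$, and the $C^\alpha$ norms and lower bounds of $f,g$.*

*If (N1) holds but (N2) fails, then $T\notin C^1(P)$ for every choice of positive continuous densities.*

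**Theorem 4 (exponent).** *Let $(P,P')$ be non-obtuse.*

(a) *$\beta_*=1$ if and only if no angle $\theta_{ij}$ lies in $(\pi/3,\pi/2)$. In that case positive $C^\alpha$ densities give $u\in C^{2,\alpha}(P)$ for every $\alpha\in(0,1)$.*

(b) *If $P=P'$ and $\beta_*<1$, there is a positive $f\in C^\infty(P)$, with $g\equiv1$, whose potential is not in $C^{2,\beta}(P)$ for any $\beta>\beta_*$.*

### 3.2 CONTINUITY METHOD FOR THE MONGE-AMPÈRE EQUATION

**Corollary 5.** *Let $(P,P')$ be non-obtuse and $0<\beta<\beta_*$. Define*
$$\mathcal U=\{u\in C^{2,\beta}(P): D^2u>0,\ u\text{ satisfies (2)},\ \textstyle\int u=0\},$$
$$\mathcal D=\{f\in C^\beta(P): f>0,\ \textstyle\int f=|P'|\}.$$
*Then $\mathrm{MA}:\mathcal U\to\mathcal D$ is a real analytic diffeomorphism. Its inverse sends $f$ to the Brenier potential with target density $1$.*

In particular, along a linear path in $\mathcal D$ the potential is analytic in time, and the linearized equations are uniformly elliptic and uniquely solvable. Newton's method converges quadratically near each solution.

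### 3.3 LOCAL RESULTS ON CONES

The estimate in Theorem 3 comes from two local statements.

**Proposition 6 (small perturbations).** *Let $\mathcal C$ be a non-obtuse cone and $0<\beta<1$. Assume that $2+\beta<\gamma(\mathcal C')$ for every tangent cone $\mathcal C'$ of $\mathcal C$, including $\mathcal C$ itself. Then there are $\varepsilon_0,C_0>0$ with the following property. Let $u\in C^1(\mathcal C\cap B_1)$ be convex and $C^2$ in the interior, with $\det D^2u=\rho$ and the Neumann condition. If*
$$\varepsilon:=\|u-q\|_\infty+\|\rho-1\|_{C^\beta}\le\varepsilon_0,$$
*then $\|u-q\|_{C^{2,\beta}(\mathcal C\cap B_{1/2})}\le C_0\varepsilon$.*

**Proposition 7 (Liouville theorem).** *Let $\mathcal C$ be a non-obtuse cone. Let $\varphi\in C^1(\mathcal C)$ be strictly convex and homogeneous of degree two. If $\nabla\varphi$ is a volume preserving homeomorphism of $\mathcal C$ onto itself, then $\varphi$ is a quadratic form.*

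Non-obtuseness lets us rescale the potential at any boundary point by linear maps that preserve the cone. A suitable limit of these rescalings is homogeneous, hence quadratic by Proposition 7. Proposition 6 then applies at a small scale.

## 4 EXAMPLES

### 4.1 A VOLUME AND ITSELF

Polytopes without obtuse dihedral angles are orthogonal products of simplices (Coxeter, 1934). So in three dimensions, Theorem 3 selects exactly the boxes, the right prisms over non-obtuse triangles, and the non-obtuse tetrahedra. On a hexagonal prism, a regular octahedron or a regular dodecahedron, some smooth positive density has an OT map that is not $C^1$.

The regular tetrahedron satisfies the estimate, with $0<\beta_*\le\pi/\arccos(1/3)-2\approx0.552$. The right prism over a triangle with angles $90^\circ,50^\circ,40^\circ$ has $\beta_*=1$. Mirror reflection applies to neither.

### 4.2 ROTATED SIMPLICES

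Let $P'$ be a regular tetrahedron $P$ rotated by an angle $t$ about an altitude. For the three lateral facets, in cyclic order,
$$G_{12}=G_{23}=G_{31}=\tfrac19+\tfrac89\cos(\tfrac{2\pi}3+t),\qquad G_{21}=G_{32}=G_{13}=\tfrac19+\tfrac89\cos(\tfrac{2\pi}3-t).$$
The off-diagonal entries that involve the base equal $-1/3$. So (N1) holds for $|t|\le2\pi/3-\arccos(-1/8)\approx22.8^\circ$. Condition (N2) at the apex requires $G_{12}G_{23}G_{31}=G_{21}G_{32}G_{13}$, which in this range forces $t=0$. Thus after an arbitrarily small nonzero rotation, the map still preserves the facets, but it is not $C^1$ for any positive continuous densities.

There is no such cycle at a vertex in the plane. An equilateral triangle and its rotation by $|t|<\pi/6$ form a non-obtuse pair.

## 5 CONCLUSION

We have classified the pairs of convex polytopes on which OT maps between smooth positive densities are always $C^1$, and proved global Schauder estimates on all of them. The Neumann reformulation suffices for the regularity theory, without any reflection group. The endpoint $\beta=\beta_*$ and corners between curved faces are not treated here.

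## REFERENCES

Anonymous. Volumetric optimal transportation by fast Fourier transform. Manuscript under double-blind review.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems. *J. Funct. Anal.*, 22, 1976.

Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44, 1991.

L. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge-Ampère equation. *Ann. of Math.*, 131, 1990.

L. Caffarelli. Boundary regularity of maps with convex potentials. *Comm. Pure Appl. Math.*, 45, 1992.

L. Caffarelli. Boundary regularity of maps with convex potentials II. *Ann. of Math.*, 144, 1996.

S. Chen, J. Liu, and X.-J. Wang. Global regularity for the Monge-Ampère equation with natural boundary condition. *Ann. of Math.*, 194, 2021.

S. Chen, J. Liu, and X.-J. Wang. Regularity of optimal mapping between hypercubes. *Adv. Nonlinear Stud.*, 23, 2023.

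T. C. Collins and F. Tong. Boundary regularity of optimal transport maps on convex domains. arXiv:2507.05395, 2025.

T. C. Collins, B. Firester, and F. Tong. Optimal regularity of optimal transport and degenerations of convex cones. arXiv:2609.37847, 2026.

H. S. M. Coxeter. Discrete groups generated by reflections. *Ann. of Math.*, 35, 1934.

P. Delanoë. Classical solvability in dimension two of the second boundary-value problem associated with the Monge-Ampère operator. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 8, 1991.

N. Edelen and C. Li. Sharp Neumann eigenvalue estimates and $C^2$ elliptic regularity in non-obtuse polyhedral domains. arXiv:2608.17194, 2026.

A. Figalli. *The Monge-Ampère Equation and Its Applications*. EMS, 2017.

Y. Jhaveri. On the (in)stability of the identity map in optimal transportation. *Calc. Var. PDE*, 58, 2019.

N. Q. Le and O. Savin. Global $C^{2,\alpha}$ estimates for the Monge-Ampère equation on polygonal domains in the plane. *Amer. J. Math.*, 145, 2023.

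O. Savin. Small perturbation solutions for elliptic equations. *Comm. PDE*, 32, 2007.

O. Savin and H. Yu. Regularity of optimal transport between planar convex domains. *Duke Math. J.*, 169, 2020.

J. Urbas. On the second boundary value problem for equations of Monge-Ampère type. *J. Reine Angew. Math.*, 487, 1997.

## A RELATED WORK

The first group of results concerns differentiable boundaries. Delanoë (1991), Caffarelli (1996) and Urbas (1997) proved global $C^{2,\alpha}$ regularity on uniformly convex domains. Chen et al. (2021) removed uniform convexity, and Collins & Tong (2025) reached $C^{1,\alpha}$ boundaries.

The second group concerns arbitrary convex domains. Savin & Yu (2020) proved $W^{2,p}$ and $C^{1,1-\epsilon}$ estimates in the plane, and Collins & Tong (2025) proved them in all dimensions. The latter work also classifies pointwise $C^{1,1}$ behavior for planar polygons with constant densities. Collins, Firester & Tong (2026) give criteria for pointwise $C^{1,1}$ bounds at points with pointed tangent cones, and show that a global $C^{1,1}$ bound forces the map to preserve the skeleta. They also show that homogeneous solutions on general cones need not be unique. They note that a noncompact symmetry group of the cones is an additional possible source of degeneration. This situation occurs along every edge, and Proposition 6 controls it for non-obtuse cones.

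The third group concerns higher regularity on polytopes. Jhaveri (2019) and Chen et al. (2023) treat squares and cubes using reflection. Le & Savin (2023) treat the Dirichlet problem on polygons. Edelen & Li (2026) prove $C^{2,\alpha}$ estimates for the Neumann Laplacian on non-obtuse polyhedra.

Several of our lemmas are versions of known results, and we prove them in the form that we need. Lemma 8 is a form of Caffarelli's engulfing property. Lemma 9(a), and the induction that alternates between eigenvalues and regularity, are due to Edelen and Li. The monotonicity formula in Lemma 10 is that of Collins and Tong. The splitting argument at the start of the proof of Proposition 7 is due to Collins, Firester and Tong. The iteration in Proposition 6 follows the schemes of Caffarelli (1990) and Savin (2007). Our contributions are the classification, the nonlinear estimate at the corners, the Liouville theorem and the analysis of the exponent.

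## B APPENDIX THEORY

### B.1 TRANSPORT PAIRS

Let $X,X'$ be closed convex sets with nonempty interiors. Let $u,v$ be continuous convex functions on them, with
$$E(x,y):=u(x)+v(y)-x\cdot y\ge0.$$
Put $\Gamma=\{E=0\}$, and
$$A_t(y)=\{x\in X:E(x,y)\le t\},\qquad A_t'(x)=\{y\in X':E(x,y)\le t\}.$$
We call $(u,v)$ a *transport pair* if these sets are compact and nonempty for all $t\ge0$, and $\Gamma$ carries a measure whose marginals have densities on $X$ and $X'$ between two positive constants. A Brenier potential and its Legendre transform form a transport pair. So do the function $\varphi$ of Proposition 7 and its Legendre transform.

**Lemma 8.** *There is $K\ge1$, depending only on $d$ and the ratio of the two density bounds, such that*
$$E(x,y')\le K\,E(x',y)\qquad\text{for all }(x,y),(x',y')\in\Gamma. \tag{4}$$
*For $(x,y)\in\Gamma$, $z\in X$ and $0<s\le1$,*
$$s^{1+K}E(z,y)\le E(x+s(z-x),y)\le s^{1+1/K}E(z,y). \tag{5}$$
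*Moreover, $u\in C^1(X)$, and $\Gamma$ is the graph of the homeomorphism $T=\nabla u:X\to X'$.*

*Proof.* If $\Gamma$ sends a set $S$ into a set $S'$, then $|S|\lesssim|S'|$, by the density bounds. We also use a consequence of John's lemma: convex bodies $S\subset S'$ with $|S'|\lesssim|S|$ satisfy $S'-S'\subset C(S-S)$.

Fix $(x,y)\in\Gamma$ and $t>0$. By translating and subtracting affine functions, assume that $x=y=0$ and $u(0)=v(0)=0$. Then $A_t=\{u\le t\}$ and $A_t'=\{v\le t\}$. By convexity, $A_{\lambda t}\subset\lambda A_t$ for $\lambda\ge1$. If $(z,p)\in\Gamma$ and $z\in A_t/2$, then
$$v(p)\le z\cdot p\le u(2z)-u(z)\le t.$$
Hence $|A_t|\lesssim|A_t'|$, and by symmetry the two volumes are comparable.

Let $b$ be the centroid of $A_t$, and let $c=2(d+1)$. Every $z\in(b+A_t)/2$ satisfies $z+(A_t-A_t)/c\subset A_t$. So if $(z,p)\in\Gamma$, then $p\cdot e\le ct$ for all $e\in A_t-A_t$. In particular $v(p)\le z\cdot p\le ct$. The convex set
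$$\{p\in A'_{ct}:\ p\cdot e\le ct\text{ for all }e\in A_t-A_t\}$$
therefore has volume comparable to $|A'_{ct}|$. It follows that
$$|e\cdot e'|\lesssim t\qquad\text{for }e\in A_t(y)-A_t(y),\ \ e'\in A_t'(x)-A_t'(x). \tag{6}$$
Consequently $E\lesssim t$ on $A_t(y)\times A_t'(x)$.

Now let $(x',y')\in\Gamma$ and $t>E(x',y)$. Applying the last bound at both points of $\Gamma$ gives $A_t'(x)\subset A'_{Ct}(x')$ and $A_t(y')\subset A_{Ct}(y)$. Therefore
$$|A'_{Ct}(x')|\lesssim|A_t(y')|\lesssim|A_t'(x)|.$$
Both $y$ and $y'$ lie in $A'_{Ct}(x')$, so $y'-y\in C'(A_t'(x)-A_t'(x))$. Eqn. (6) yields
$$E(x,y')+E(x',y)=(x'-x)\cdot(y'-y)\lesssim t,$$
which proves Eqn. (4).

Put $x_s=x+s(z-x)$ and $\omega(s)=E(x_s,y)$, and choose $(x_s,y_s)\in\Gamma$. For almost every $s$, we have $s\omega'=\omega+E(x,y_s)$. By Eqn. (4), this lies between $(1+1/K)\omega$ and $(1+K)\omega$. Integration gives Eqn. (5).

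In particular $\omega'(0)=0$, so the directional derivatives of $u$ at $x$ determine $y$. By symmetry, $\Gamma$ is the graph of a bijection. The graph is closed, and Eqn. (4) makes the map and its inverse locally bounded. So both are continuous. □

### B.2 OBLIQUENESS AND THE NORMAL FORM

*Proof of Lemma 2.* Let $y=T(x)$, and let $m=\sum_{j\in I'(y)}\lambda_jn_j'$ with $\lambda\ge0$ and $\lambda\ne0$. Then $m\ne0$, since $P'$ has interior points. If $x'=x-tm\in P$ for some $t>0$, then $(x'-x)\cdot(T(x')-y)\le0$. This contradicts Lemma 8, because the left side equals $E(x,T(x'))+E(x',y)>0$. Hence
$$n_i\cdot m>0\quad\text{for some }i\in I(x). \tag{7}$$
Taking $m=n_j'$ and using (N1), we get $j\in I(x)$. By symmetry, $I(x)=I'(T(x))$, which is the first assertion. The same argument applies to a transport pair from a non-obtuse cone to itself.

Now assume (N2), and let $I=I(x_0)$. The matrix $(G_{ij}/c_j)_{i,j\in I}$ is symmetric, with nonpositive off-diagonal entries. By the Perron-Frobenius theorem, its least eigenvalue has a nonnegative eigenvector. By Eqn. (7), this eigenvalue is positive. Thus $(G_{ij})_{i,j\in I}$ is invertible, and
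$$\mathbb R^d=\{n_i:i\in I\}^\perp\oplus\operatorname{span}\{n_i':i\in I\}.$$
Define a positive definite form $M$ that makes this sum orthogonal, is Euclidean on the first summand, and satisfies $n_j'\cdot Mn_i'=c_iG_{ij}$. Then $Mn_i'=c_in_i$. After the change of variables, both cones have inner normals proportional to $M^{-1/2}n_i$. The inner products of these vectors are $G_{ij}/c_j$, which gives Eqn. (3).

If $(P,P)$ is non-obtuse, then the case $T=\mathrm{id}$ shows that the two numberings agree. So no dihedral angle is obtuse. Conversely, suppose that $n_i\cdot n_j\le0$ for adjacent facets. Within its hyperplane, $F_i$ is cut out by the adjacent facets. Hence the orthogonal projection of $P$ onto that hyperplane lies in $F_i$. Projecting a relative interior point of any other facet $F_j$ gives $n_i\cdot n_j\le0$. So (N1) holds, and (N2) holds with $c_i=1$. □

**Symmetries of a Cone** Let $V=\{\nu_i\}^\perp$ be the *spine* of a non-obtuse cone $\mathcal C$. Write $x=(z,s)\in V\oplus V^\perp$. Join $i$ and $j$ when $\nu_i\cdot\nu_j\ne0$. The components of this graph split $V^\perp$ into orthogonal blocks $W_a$, and $\mathcal C=V\times\prod_a\mathcal C_a$.

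The Gram matrix of the normals in a block is irreducible and positive definite, with nonpositive off-diagonal entries. Its inverse therefore has positive entries. These entries are the inner products of generators of $\mathcal C_a$, so there is $c>0$ with
$$s\cdot s'\ge c\,|s|\,|s'|\qquad\text{for }s,s'\in\mathcal C_a. \tag{8}$$

Let $\mathcal G$ be the group of linear maps that act invertibly on $V$ and by a positive scalar on each $W_a$. It is closed under transposition, and it preserves $\mathcal C$ and the Neumann condition.

A polynomial of degree at most two is *admissible* if it satisfies the Neumann condition. This means that its linear part depends only on $z$, and that every $\nu_i$ is an eigenvector of its Hessian $A$. If $A>0$, then $A^{1/2}\in\mathcal G$.

We will use that faces of codimension at least two have zero capacity. That is, there are cutoffs $\chi$ that vanish near these faces, tend to $1$ elsewhere, and have $\nabla\chi\to0$ in $L^2_{loc}$.

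### B.3 NEUMANN HARMONIC FUNCTIONS

Let $w$ be bounded and Neumann harmonic on $\mathcal C\cap B_1$. Let $p$ be the sum of its homogeneous components of degree less than $\gamma$. Separation of variables and the local boundedness of weak solutions give
$$|w-p|\le C\|w\|_\infty|x|^\gamma\quad\text{on }\mathcal C\cap B_{1/2}. \tag{9}$$

**Lemma 9.** *Let $\mathcal C$ be a non-obtuse cone.*

(a) *Every homogeneous Neumann harmonic function of degree at most two is an admissible polynomial.*

(b) *If no dihedral angle lies in $(\pi/3,\pi/2)$, then no such function has degree in $(2,3)$.*

*Proof.* Put $j=2$ for (a) and $j=3$ for (b). We use induction on $k$, in all dimensions at once. Along with the lemma we prove:

(c) *The derivatives up to order $j$ of a Neumann harmonic function are locally bounded in terms of its supremum.*

For $k\le1$, everything follows by reflection.

Let $k\ge2$, and let $w$ be homogeneous of degree $\gamma$, with $\gamma\le2$ in case (a) and $2<\gamma<3$ in case (b). For $e\in V$, difference quotients show that $\partial_ew$ is Neumann harmonic of degree $\gamma-1$. By a further induction on $\lceil\gamma\rceil$, it is an affine function of $z$, and it vanishes if $\gamma$ is not an integer. Thus $w$ is the sum of a polynomial in $z$ and a function of $s$. After subtracting an admissible harmonic polynomial, we may assume that $w$ depends only on $s$. So we may take $V=0$.

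If $k=2$ and the angle is $\theta$, the degrees are the multiples of $\pi/\theta$. The only positive degree at most two occurs for $\theta=\pi/2$, and it belongs to a polynomial. A degree in $(2,3)$ occurs exactly when $\pi/3<\theta<\pi/2$.

If $k\ge3$, consider the tensor $\omega=D^{\lceil\gamma\rceil}w$, of degree $b=\gamma-\lceil\gamma\rceil\in(-1,0]$. It is bounded on $\Sigma=\mathcal C\cap S^{k-1}$, by (c) for cones with fewer facets. By reflection, it is smooth up to the open facets, and $|\omega|^2$ has zero normal derivative there. Its components are harmonic, so $-\Delta_\Sigma\omega=b(b+k-2)\omega$, where $b(b+k-2)\le0$. Testing with $\chi^2\omega$ gives
$$\int_\Sigma\chi^2|\nabla\omega|^2\le4\int_\Sigma|\omega|^2|\nabla\chi|^2\longrightarrow0.$$
So $\omega$ is constant on $\Sigma$. If $b<0$, the equation forces $\omega=0$. In either case $w$ is a polynomial, which proves (a) and (b).

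For (c), let $x$ be at distance $r$ from the spine, with nearest point $a\in V$. By Eqn. (9) centered at $a$, the function $w$ differs from a Neumann harmonic polynomial of degree less than $j$ by $O(r^j)$ on $B_{4r}(a)$. Rescale by $r$, and apply (c) for fewer facets to the difference. This bounds $D^jw(x)$. □

*Proof of Theorem 4(a).* If no angle lies in $(\pi/3,\pi/2)$, then $\beta_*=1$ by Lemma 9(b). If an angle $\theta$ lies in this interval, the wedge function of degree $\pi/\theta$ gives $\beta_*\le\pi/\theta-2<1$. The regularity assertion is a case of Theorem 3. □

### B.4 SMALL PERTURBATIONS

*Proof of Proposition 6.* We use induction on $k$. If $k=1$, the even reflection of $u$ is a convex Alexandrov solution, so this case reduces to $k=0$. If $k=0$, then (C2) bounds $u$ in $C^{2,\beta}$. The function $u-q$ solves a uniformly elliptic linear equation with $C^\beta$ coefficients and right side $\rho-1$, so the Schauder estimate applies. Now let $k\ge2$.

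**Step 1: away from the spine.** Let $S\subset(\mathcal C\cap B_1)\setminus V$ be compact. Cover it by small balls in which $\mathcal C$ agrees with a cone that has fewer facets. By induction,
$$\|u-q\|_{C^{2,\beta}(S)}\le C_S\,\varepsilon\qquad\text{if }\varepsilon\le\varepsilon_S. \tag{10}$$

**Step 2: improvement at the spine.** We claim that there are $\theta\in(0,1/8)$ and $\delta,C_1>0$ with the following property. Suppose that $\|u-q\|_\infty\le\eta\le\delta$ and $\|\rho-1\|_{C^\beta}\le\delta\eta$. Then some admissible $p$, with coefficients at most $C_1\eta$, satisfies
$$\det(\mathrm{Id}+D^2p)=1,\qquad|u-q-p|\le\theta^{2+\beta}\eta\quad\text{on }\mathcal C\cap B_{2\theta}. \tag{11}$$

Consider any sequence $u_j,\eta_j$ satisfying these hypotheses with $\delta_j\to0$, and put $w_j=(u_j-q)/\eta_j$. By Eqn. (10), a subsequence converges locally in $C^2$ away from $V$. The limit $w$ is harmonic, satisfies the Neumann condition, and has $|w|\le1$. Since $V$ has zero capacity, $w$ is Neumann harmonic on all of $\mathcal C\cap B_1$. In particular it is continuous.

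We show that the convergence is uniform near $V\cap B_{1/2}$. Fix $z_0$ in this set and small numbers $\sigma,\tau>0$. Let
$$Q=\mathcal C\cap\{|z-z_0|\le\sigma,\ |s|\le\tau\},$$
and let $m_j$ be the maximum of $w_j$ on $Q\cap\{|s|=\tau\}$. The polynomial
$$\Psi=q+\eta_j\Big[m_j+\sigma^{-2}\big(2|z-z_0|^2+2d(\tau^2-|s|^2)\big)\Big]$$
is admissible. It dominates $u_j$ on the parts of $Q$ where $|s|=\tau$ or $|z-z_0|=\sigma$. The bracket has negative Laplacian, so $\det D^2\Psi<\rho_j$ for large $j$.

Take $e\in\operatorname{int}\mathcal C$ and $t>0$. Suppose that $u_j-\Psi+t\,e\cdot x$ attains its maximum over $Q$ outside those two parts. An interior maximum would give $D^2u_j\le D^2\Psi$, which contradicts the determinant inequality. At a maximum on a nonempty set $J$ of facets, the gradient equals $-\sum_J\lambda_i\nu_i$ with $\lambda_i\ge0$. The Neumann condition gives
$$t\,e\cdot\nu_i=-\nu_i\cdot\sum_{l\in J}\lambda_l\nu_l\qquad(i\in J).$$
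Multiplying by $\lambda_i$ and summing forces $\lambda=0$. Then $e\cdot\nu_i=0$, which is false.

Letting $t\to0$, we obtain $u_j\le\Psi$ on $Q$. Hence $w_j(z_0,s)\le m_j+2d\tau^2/\sigma^2$ for $|s|\le\tau$. The lower bound is analogous. Choose $\sigma$ small, then $\tau\ll\sigma$, then $j$ large. The continuity of $w$ now gives uniform convergence on $\mathcal C\cap B_{1/4}$.

By Lemma 9(a) and Eqn. (9), $|w-p_0|\le C|x|^{\gamma(\mathcal C)}$ for an admissible harmonic polynomial $p_0$ with bounded coefficients. The constants depend only on $\mathcal C$. Fix $\theta$ with $C(2\theta)^{\gamma(\mathcal C)}\le\theta^{2+\beta}/2$. Adding a multiple $O(\eta_j^2)|x|^2$ to $\eta_jp_0$ corrects the determinant. So Eqn. (11) holds for large $j$ in the subsequence, and the claim follows by contradiction.

**Step 3: iteration.** Let $a\in V\cap B_{3/4}$. Translate $a$ to the origin, subtract an admissible affine function, rescale $B_{1/4}$ to $B_1$, and multiply $u$ by a constant so that $\rho(0)=1$. Choose $\eta=C\varepsilon$ with $\|u-q\|_\infty\le\eta$ and $[\rho]_\beta\le\delta\eta/4$.

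After each use of Step 2, rescale by $\theta(\mathrm{Id}+D^2p)^{-1/2}\in\mathcal G$. We obtain functions
$$\theta^{-2j}(u-l_j)(\theta^jL_jx)$$
within $\eta\theta^{j\beta}$ of $q$. Here $l_j$ is admissible and affine, $L_j\in\mathcal G$, $\det L_j=1$, and $|L_{j+1}-L_j|\le C\eta\theta^{j\beta}$. For small $\varepsilon$ we have $|L_j|,|L_j^{-1}|\le2$. The right side $\rho(\theta^jL_jx)$ is then within $\delta\eta\theta^{j\beta}$ of $1$ in $C^\beta$, so the iteration continues.

In the original variables, the limit is an admissible polynomial $q_a$ with
$$|u-q_a|\le C\varepsilon|x-a|^{2+\beta},\qquad\det D^2q_a=\rho(a),\qquad\|q_a-q\|_{C^2(B_1)}\le C\varepsilon. \tag{12}$$

**Step 4: the Hölder estimate.** Let $x\in\mathcal C\cap B_{1/2}$ be at small distance $r$ from $V$, with nearest point $a$. Rescale about $a$ by $4r(D^2q_a)^{-1/2}$. By Eqn. (12), we may apply Eqn. (10) with $C\varepsilon r^\beta$ in place of $\varepsilon$. This gives
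$$|D^2u-D^2q_a|\le C\varepsilon r^\beta,\qquad[D^2u]_\beta\le C\varepsilon\qquad\text{on }\mathcal C\cap B_{r/2}(x).$$
Comparing Eqn. (12) at $a$ and $b$ on a ball of radius $|a-b|$ gives $|D^2q_a-D^2q_b|\le C\varepsilon|a-b|^\beta$.

Two points that are close compared with their distance to $V$ are covered by the seminorm bound. Any other two points near $V$ are compared through their nearest points on $V$. Together with Eqn. (10), this proves the estimate. □

### B.5 BLOW-UP AND THE LIOUVILLE THEOREM

**Lemma 10.** *Let $(u,v)$ be a transport pair between polyhedra $X,X'\subset\mathcal C$ that agree with the non-obtuse cone $\mathcal C$ near $0$. Assume that $u(0)=0$, $T(0)=0$, and that the Jacobian $\rho$ of $T$ is continuous. Then there are $h_j\to0$ and $L_j\in\mathcal G$ with $L_j\to0$, such that $u(L_jx)/h_j$ converges locally uniformly on $\mathcal C$ to a function $\varphi$ satisfying the hypotheses of Proposition 7. The Jacobians converge locally uniformly to $1$.*

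*Proof.* **Shape of the sections.** The sets $A_h=\{u\le h\}$ shrink to $\{0\}$, and we take $h$ small. Since $\nabla u\in\mathcal C$, Eqn. (8) has two consequences:

- $u$ does not increase when a block component $s_a$ is replaced by $0$;
- $u(s)\le u(s')$ for $s,s'\in\mathcal C_a$ with $|s|\le c|s'|$.

By the second, $A_h\cap\mathcal C_a$ is comparable to the intersection of $\mathcal C_a$ with a ball centered at $0$.

For small $z\in V$, Eqns. (5) and (4) give
$$u(-z)\le E(-z,T(z))\le2^{1+K}E(0,T(z))\le2^{1+K}K\,u(z).$$
So $A_h\cap V$ is comparable to an ellipsoid centered at $0$.

If $(z,s)\in A_h$, then $(z,0)$ and $(z,s_a)$ lie in $A_h$, by the first consequence. Averaging $(z,s_a)$ with $(-z,0)$ shows that $(0,s_a)\in CA_h$. By convexity, $A_h$ is therefore comparable to the product of $A_h\cap V$ and the sets $A_h\cap\mathcal C_a$. Thus there are $L_h\in\mathcal G$, tending to zero, with
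$$\mathcal C\cap B_{1/C}\subset L_h^{-1}A_h\subset B_C.$$

**Compactness.** Put $u_h(x)=u(L_hx)/h$ and $v_h(y)=v(hL_h^{-T}y)/h$. They form a transport pair with the same $K$. By Eqn. (5), on their domains,
$$C^{-1}|x|^{1+1/K}-C\le u_h(x)\le C(1+|x|^{1+K}),\qquad v_h(y)\le C(1+|y|^{1+K}).$$
The domains of $u_h$ exhaust $\mathcal C$. So do those of $v_h$, since $v_h\ge c'/h$ on the facets that do not pass through $0$, with $c'>0$ fixed.

If $y=\nabla u_h(x)\neq0$, then $|y|\le u_h(x+y/|y|)$ and $u_h(x)\le x\cdot y$. So the rescaled maps and their inverses are locally uniformly bounded. Their Jacobians are $\lambda_h\rho(L_hx)$ for constants $\lambda_h$, which must therefore stay bounded above and below.

Along a subsequence, the potentials converge locally uniformly to superlinear functions $\varphi,\psi$ on $\mathcal C$. The transportation plans converge weakly to a measure on $\{\varphi+\psi=x\cdot y\}$ whose marginals have constant densities. Thus $(\varphi,\psi)$ is a transport pair. Multiplying $L_h$ by a constant makes its Jacobian $1$. By Lemma 8 and (C2), $\nabla\varphi$ is a homeomorphism of $\mathcal C$, and $\varphi,\psi$ are strictly convex and smooth in the interior.

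**Homogeneity.** Write $y=\nabla\varphi(x)$, $H=D^2\varphi$ and $w=x\cdot y$. Let $\chi$ be smooth, nonincreasing and compactly supported on $[0,\infty)$, with $\chi(0)=1$. Integration by parts along the rays of $\mathcal C$ gives
$$\int\big[d\,\chi(w)+\chi'(w)(w+x\cdot Hx)\big]dx=0.$$
No boundary regularity is needed, since each of the two terms has a fixed sign. The same identity for $\psi$ has $y\cdot H^{-1}y$ in place of $x\cdot Hx$. Add the two identities, with $\chi(\cdot/t)$ in place of $\chi$. For $\Theta(t)=t^{-d/2}\int\chi(w/t)\,dx$, we get
$$\Theta'(t)=\tfrac14t^{-d/2-2}\int\chi'(w/t)\,(Hx-y)\cdot H^{-1}(Hx-y)\,dx\le0. \tag{13}$$

Now apply the compactness step to $\varphi$ itself, with rescalings of Jacobian $1$. The function $\Theta$ of the rescaling at height $h$ is $\Theta(ht)$. By dominated convergence, the function $\Theta$ of the new limit is the constant $\Theta(0+)$. Eqn. (13) then gives $Hx=y$ for this limit, so it is homogeneous of degree two. By a diagonal argument, it is also a limit of rescalings of $u$. □

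*Proof of Proposition 7.* Let $\psi$ be the Legendre transform of $\varphi$, and let $H=D^2\varphi$. By homogeneity, $\psi(\nabla\varphi)=\varphi$. So $\nabla\varphi$ sends the probability measure $\mu\propto e^{-\varphi}dx$ to $\mu'\propto e^{-\psi}dy$.

**Splitting off the spine.** Let $e\in V$. Integration along the lines parallel to $e$ gives
$$\operatorname{Var}_{\mu'}(e\cdot y)=\int(\partial_e\varphi)^2d\mu=\int e\cdot He\,d\mu=\int e\cdot\xi\,d\mu',\qquad\xi=(D^2\psi)^{-1}e. \tag{14}$$
This is equality in the inequality of Brascamp & Lieb (1976), and we check that it forces $\xi$ to be constant.

Exhaust the interior of $\mathcal C$ by smooth bounded convex domains $\Omega_j$. On $\Omega_j$, solve $\Delta\zeta-\nabla\psi\cdot\nabla\zeta=m_j-e\cdot y$ with the Neumann condition, where $m_j$ is the $\mu'$-mean of $e\cdot y$ on $\Omega_j$. Then $\int(e\cdot y-m_j)^2=\int e\cdot\nabla\zeta$. By the integrated Bochner formula and the convexity of $\Omega_j$, this quantity is at least $\int(|D^2\zeta|^2+\nabla\zeta\cdot D^2\psi\,\nabla\zeta)$. Completing the square gives
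$$\int_{\Omega_j}\Big[(e\cdot y-m_j)^2+|D^2\zeta|^2+(\nabla\zeta-\xi)\cdot D^2\psi\,(\nabla\zeta-\xi)\Big]d\mu'\le\int_{\Omega_j}e\cdot\xi\,d\mu'.$$
By Eqn. (14), $D^2\zeta\to0$ and $\nabla\zeta\to\xi$ locally in $L^2$. Hence $\xi=He$ is constant. The line $\nabla\varphi(x)+\mathbb R\,He$ lies in $\mathcal C$, so $He\in V$. We conclude that
$$\varphi(z,s)=\tfrac12z\cdot Az+\varphi_0(s),\qquad A>0. \tag{15}$$

**Bounds for the Hessian.** We use induction on $k$. For $k=0$, Eqn. (15) is the result. Let $k\ge1$. By Appendix B.2, $\nabla\varphi$ preserves the facets, so $\varphi$ satisfies the Neumann condition.

At any point outside $V$, Lemma 10 gives a homogeneous limit on a cone with fewer facets. By induction, this limit is an admissible quadratic form, which a symmetry of that cone turns into $q$. Proposition 6, with a small $\beta$, shows that $H$ is continuous and positive definite near the point. Homogeneity and Eqn. (15) now give $\Lambda^{-1}\le H\le\Lambda$ throughout $\mathcal C$.

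**Vanishing of the third derivatives.** By reflection and (C2), $\varphi$ extends smoothly and evenly across each open facet. There $\nu_i$ is an eigenvector of $H$, and $\partial_{\nu_i}\Delta\varphi=0$. Differentiating $\log\det H=0$ twice gives
$$\operatorname{div}(H^{-1}\nabla\Delta\varphi)=\sum_l\operatorname{tr}\big((H^{-1}\partial_lH)^2\big)\ge\Lambda^{-2}|D^3\varphi|^2.$$
Test this with $\chi^2e^{-\varphi}$, where $\chi$ has compact support and vanishes near the faces of codimension two. The boundary terms vanish. So does the term from differentiating $e^{-\varphi}$, because $H^{-1}\nabla\varphi=x$ and $x\cdot\nabla\Delta\varphi=0$. The Cauchy-Schwarz inequality gives
$$\int\chi^2|D^3\varphi|^2e^{-\varphi}\le C\int|\nabla\chi|^2e^{-\varphi}.$$
We can let $\chi\to1$ while the right side tends to zero. Hence $D^3\varphi=0$. □

### B.6 PROOF OF THE MAIN THEOREM

*Proof of Theorem 3.* **Sufficiency.** Let the pair be non-obtuse. By (C1), $\rho\in C^{\beta_1}(P)$ for some $\beta_1\in(0,\beta_*)$. Fix $x_0\in P$, and use the coordinates of Lemma 2.

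By Lemma 10 and Proposition 7, rescalings $u(L_jx)/h_j$ converge to an admissible quadratic form. After composing with an element of $\mathcal G$, this form is $q$. The Jacobians converge to $1$, and their $C^{\beta_1}$ seminorms are $O(|L_j|^{\beta_1})$. So Proposition 6 applies for one large $j$. It shows that $u$ is $C^{2,\beta_1}$ near $x_0$, with positive definite Hessian.

By compactness of $P$, the map $T$ is Lipschitz. Hence $\rho\in C^\alpha$, and we repeat the argument with the exponent $\beta$.

For the uniform bound, note that the densities with given $C^\alpha$ norms and lower bounds form a compact set in the uniform norm. By (C1), $u$ and $\rho$ depend continuously on them, and $[\rho]_{\beta_1}$ is uniformly bounded. Choose the scale at $x_0$ small enough for this bound. The hypothesis of Proposition 6 at that scale then holds for all nearby densities. A finite cover gives uniform two-sided bounds for $D^2u$. The same argument with the exponent $\beta$ gives $\Lambda$.

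**Necessity.** If $T\in C^1(P)$, then $DT$ is symmetric and positive definite on $P$, by Eqn. (1). It maps each tangent cone of $P$ onto the corresponding tangent cone of $P'$. So $T$ maps the open facets of $P$ onto those of $P'$, and induces a bijection between the facets.

Under condition 1, this bijection does not depend on $f$, because the set of densities is convex and $T$ depends continuously on $f$. Number the facets accordingly. Let $i\ne j$, and take relative interior points $p\in F_i$ and $y\in F_j'$. Choose smooth positive densities $f_l$ that concentrate at $p$.

The inverse maps $\nabla v_l$ are bounded and converge to $p$ in $L^1(P')$. So, up to constants, $v_l$ converges uniformly to the linear function with gradient $p$. The points $\nabla v_l(y)\in F_j$ have a limit point $x\in F_j$, which satisfies
$$(p-x)\cdot(y'-y)\ge0\qquad\text{for all }y'\in P'.$$
Hence $x=p-tn_j'$ with $t\ge0$. Since $p\notin F_j$, we have $t>0$. Then $0\le\ell_i(x)=-tG_{ij}$, which is (N1).

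Finally, assume (N1), and suppose that $T\in C^1(P)$ for some positive continuous densities. At a vertex $a$, the matrix $M=DT(a)$ maps the tangent cone of $F_i$ onto that of $F_i'$, for $i\in I(a)$. Therefore $Mn_i'=c_in_i$ with $c_i>0$. Since $M$ is symmetric, so is $c_iG_{ij}=n_j'\cdot Mn_i'$. This is (N2), and it also proves the last assertion of the theorem. □

### B.7 SOLVABILITY OF THE LINEARIZED EQUATION

*Proof of Corollary 5.* By Theorem 3, the Brenier potential of each $f\in\mathcal D$ lies in $\mathcal U$. Conversely, let $u\in\mathcal U$, and join it to such a potential by a segment. Along the segment, the gradient maps $\partial P$ into the hyperplanes $\{\ell_i'=0\}$. Off these hyperplanes, the degree of $\nabla u$ is therefore $1$ inside $P'$ and $0$ outside. The Jacobian is positive, so $\nabla u(P)=P'$, and $u$ is the Brenier potential of $\mathrm{MA}[u]$. Thus MA is a bijection.

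Since MA is polynomial, it remains to show that $\mathrm{DMA}_u$ is an isomorphism from
$$\mathcal X=\{v\in C^{2,\beta}(P):\ n_i'\cdot\nabla v=0\text{ on }F_i,\ \textstyle\int v=0\}$$
onto the $C^\beta$ functions of mean zero.

Apply Proposition 6 to $q+tw$, and let $t\to0$. For $w\in C^{2,\beta}$ with the Neumann condition, this gives
$$\|w\|_{C^{2,\beta}(\mathcal C\cap B_{1/2})}\le C_0\big(\|w\|_\infty+\|\Delta w\|_{C^\beta}\big).$$
Differentiating Eqn. (2) along $F_i$ shows that $D^2u\,n_i'$ is a positive multiple of $n_i$ there. So $D^2u(x_0)$ can serve as the matrix $M$ in Lemma 2. In those coordinates, the operator frozen at $x_0$ is a multiple of the Laplacian, with the Neumann condition. Freezing the coefficients on a finite cover, and interpolating, we obtain
$$\|v\|_{C^{2,\beta}(P)}\le C\big(\|v\|_\infty+\|\mathrm{DMA}_u[v]\|_{C^\beta(P)}\big),\qquad v\in\mathcal X. \tag{16}$$
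This estimate is uniform for coefficients that are bounded in $C^\beta$ and uniformly close to $\mathrm{Adj}(D^2u)$.

The conormal on $F_i$ is parallel to $n_i'$. Hence $\int v\,\mathrm{DMA}_u[v]=-\int\nabla v\cdot\mathrm{Adj}(D^2u)\nabla v$, and the kernel is trivial.

Given $h\in C^\beta$ of mean zero, let $u_t=\mathrm{MA}^{-1}(\mathrm{MA}[u]+th)$. By Theorem 3, $u_t$ is bounded in $C^{2,\beta}$ and converges to $u$ in $C^2$. The quotient $v_t=(u_t-u)/t\in\mathcal X$ solves
$$\int_0^1\mathrm{DMA}_{u+s(u_t-u)}[v_t]\,ds=h.$$
If $\|v_t\|_\infty$ were unbounded, Eqn. (16) would produce a nonzero element of the kernel after normalization. So $v_t$ is bounded in $C^{2,\beta}$, and a limit solves $\mathrm{DMA}_u[v]=h$. The analytic inverse function theorem completes the proof. □

### B.8 SHARPNESS OF THE EXPONENT

*Proof of Theorem 4(b).* Place the origin at a boundary point whose tangent cone $\mathcal C$ has a Neumann harmonic function $r^\gamma Y$ of degree $\gamma=2+\beta_*<3$, where $r=|x|$. On each sphere about the origin, $Y$ is orthogonal to all admissible polynomials.

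Put $Z=\chi(r)\,r^{2-d-\gamma}Y$, where $\chi$ is a smooth cutoff that equals $1$ near $0$ and has small support. Away from the origin, $\Phi=\Delta Z$ is a radial function times $Y$, supported in an annulus. Let $\zeta\in H^1(P)$ solve $\Delta\zeta=\Phi$ with the Neumann condition. Since $Z$ is not integrable, $Z-\zeta$ is not constant. We can therefore choose $h\in C_c^\infty(\operatorname{int}P)$ with
$$\int h=0,\qquad\int h\,(Z-\zeta)\ne0.$$

Let $u_t=q+w_t$ be the potential for $f=1+th$. Fix $\beta'\in(\beta_*/2,\beta_*)$. By Corollary 5, with a suitable additive constant, $\|w_t\|_{C^{2,\beta'}}=O(t)$. Hence $\Delta w_t=th+O(t^2)$.

The matrix $M=D^2u_t(0)=\mathrm{Id}+O(t)$ lies in $\mathcal G$ and has determinant $1$. Near the origin, $\tilde u=u_t\circ M^{-1/2}$ satisfies the Neumann condition, and $D^2\tilde u=\mathrm{Id}+O(t\,r^{\beta'})$. Expanding the determinant gives
$$\Delta\tilde u-d=t\,h\circ M^{-1/2}+O(t^2r^{2\beta'}). \tag{17}$$

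Suppose that $u_t\in C^{2,\beta}(P)$ for some $\beta\in(\beta_*,1)$. The second order Taylor polynomial $p$ of $\tilde u$ at $0$ is admissible. Apply Green's formula to $Z$ and $\tilde u-p$ outside $B_\epsilon$. The terms on $\partial B_\epsilon$ are $O(\epsilon^{\beta-\beta_*})$, so in the limit
$$\int Z\,(\Delta\tilde u-d)=\int\Phi\,\tilde u.$$

We have $|Z|\le Cr^{-d-\beta_*}$ and $2\beta'>\beta_*$, and $h$ vanishes near the origin. So by Eqn. (17), the left side is $t\int Zh+O(t^2)$. The polynomial $q\circ M^{-1/2}$ is admissible, so the right side is
$$\int\Phi\,w_t+O(t^2)=\int\zeta\,\Delta w_t+O(t^2)=t\int\zeta h+O(t^2).$$
These error terms depend only on the $C^{2,\beta'}$ bound, and not on $\beta$. Thus $t\int h(Z-\zeta)=O(t^2)$, which is false for all small $t\ne0$. For any such $t$, the density $1+th$ has the required property. □
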